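# On confounder selection that is never worse than full adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven confounder selection is usually regarded as a gamble, which lowers the mean squared error of an exposure effect estimator at some parameter values and raises it at others. We ask whether this is unavoidable. We consider homoscedastic normal linear models for a continuous exposure and an outcome, with fixed covariates, at least seven more observations than covariates, and all parameters unknown. Mean squared errors are averaged over both exposure and outcome. With five or more covariates, we construct a rule which deletes at most one of them, refits by least squares, and has strictly smaller mean squared error than the full model at every parameter value. The number five is sharp among rules that are unaffected by adding a multiple of the exposure to the outcome. The gain guaranteed by this construction is very small. When the ratio of covariates to observations tends to $\kappa\in(0,1)$, a second rule reduces the mean squared error by a limiting fraction of about $0.66\kappa$ if the covariates are irrelevant, while its worst-case relative loss tends to zero.

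Keywords: Admissibility; Causal inference; Confounder selection; Mean squared error; Model uncertainty; Stein phenomenon.

## 1 Introduction

Analysts of observational studies often choose a subset of the measured covariates and report the exposure coefficient from the corresponding regression. Vansteelandt, Bekaert and Claeskens[1] argue that this choice should target the mean squared error of the effect estimator, and adapt the focused information criterion[2] to that end. They also caution that the variability added by selection may consume its benefits, and leave open when a gain over the full model survives. We study the strongest form of this question. *Can a confounder-selection rule be more accurate than full adjustment whatever the direction and strength of the measured confounding?*

There are good reasons to expect that it cannot. With exposure and covariates held fixed, the least squares estimator of a single coefficient is admissible[3], so that every gain is paid for somewhere. The price can be high for familiar selection procedures[4]. Known improvements for a single coefficient average over the design. Brown[5] improved the estimator of an intercept when the covariates have known mean. Spiess[6] improved the estimator of a treatment effect when treatment is independent of at least three normal covariates. Both use knowledge which, in our setting, rules out confounding. Andrews and Mikusheva[7] recently showed that two-stage least squares is inadmissible with three or more instruments. None of these improvements is a selection rule. Selection is far more constrained, since it must report one of finitely many numbers, whose spacing the analyst does not control.

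In Section 2.2 we show that a uniformly better selection rule nevertheless exists under normal linear exposure and outcome models with at least five covariates. In Section 2.3 we show that no such rule exists with four covariates under a natural invariance requirement, nor with three or fewer without it. We have not found either result in the literature. In Section 3 we show that selection can deliver a sizeable gain when the guarantee against loss is only required asymptotically. Proofs are given in the Appendix.

## 2 Confounder selection without loss

### 2.1 Setting

Let $L$ be a fixed $n\times p$ matrix of covariates of rank $p$. Throughout, we assume that $m=n-p\ge7$ and that the exposure and outcome vectors satisfy

$$A\sim N_n(L\alpha,\sigma_A^2I),\qquad Y\mid A\sim N_n(\tau A+L\beta,\sigma_Y^2I).\tag{1}$$

The parameters $\tau,\alpha,\beta$ and $\sigma_A,\sigma_Y>0$ are unknown and unrestricted. The coefficient $\tau$ is the causal effect when $L$ suffices to control for confounding. An intercept can be accommodated by first projecting it out of all variables. This lowers $n$ by one, and the results then concern rules based on the centred data.

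For $J\subseteq\{1,\dots,p\}$, let $\hat\tau_J$ be the least squares estimator of $\tau$ after deleting the covariates in $J$, and let $\hat\tau=\hat\tau_\emptyset$. A selection rule $\hat J$ is any measurable, possibly randomized, choice of $J$. We call it *safe* if

$$E(\hat\tau_{\hat J}-\tau)^2\le E(\hat\tau-\tau)^2$$

at every parameter value, where expectations are over both $A$ and $Y$. We call it *invariant* if it is unchanged when $Y$ is replaced by $Y+cA$ for a constant $c$. With the exposure forced into the model, backward elimination, AIC, BIC and rules based on the absolute change in estimate are all invariant.

Let the columns of $Q$ be an orthonormal basis of the column space of $L$. Define

$$x=Q'A,\qquad b=Q'(Y-\hat\tau A),\qquad T=|A|^2,\qquad W=T-|x|^2,$$

and let $V$ be the residual sum of squares of the full outcome model. Thus $x$ and $b$ describe the fitted associations of the covariates with exposure and outcome. Let $P_J$ project onto the orthogonal complement in $\mathbb R^p$ of the retained columns of $Q'L$. Partial regression gives the change in estimate

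$$D_J=\hat\tau_J-\hat\tau=\frac{x'P_Jb}{W+|P_Jx|^2}.\tag{2}$$

### 2.2 A rule that improves on the full model

Designate any two covariates, say the first two, as candidates for deletion. Write $P_{\{j\}}=u_ju_j'$ for $j=1,2$. Then $|u_1'u_2|<1$ is the absolute partial correlation of the two candidates, given the other covariates. Put

$$\omega=x/\sqrt T,\quad B=b/\sqrt V,\quad \xi_j=u_j'\omega,\quad B_j=u_j'B,\quad v_j=\omega-\xi_ju_j.$$

Here $|\xi_j|$ is the absolute semipartial correlation of the exposure with covariate $j$. Let $e_j$ be the unit vector in the direction of $B-B_ju_j$. With $\langle y\rangle=(1+|y|^2)^{1/2}$ and a tuning constant $\delta>0$, define

$$\begin{aligned}
d_j&=\{1-40|v_j|^2+36(e_j'v_j)^2\}_+,&\Lambda_j&=\langle B_j\rangle^{-4/3}\langle B\rangle^{-11/3},\\
\rho_j&=\Lambda_j\,(v_j'B)\,d_j^4,&\epsilon_j&=\delta\,(1-|v_j|^2)^{(5-m)/4}|\rho_j|^{1/2}.
\end{aligned}$$

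The rule takes the candidate $j$ with the smaller $|\xi_j|$ and deletes it if

$$\xi_jB_j\rho_j>0\quad\text{and}\quad|\xi_j|<\epsilon_j.\tag{3}$$

Otherwise it keeps the full model. It is non-randomized, invariant, and free of the units of measurement.

**Result 1.** *Assume (1), $n-p\ge7$ and $p\ge5$. There is a $\delta_0>0$, depending only on $n$, $p$ and $|u_1'u_2|$, such that for $0<\delta\le\delta_0$ rule (3) satisfies*

$$E(\hat\tau_{\hat J}-\tau)^2<E(\hat\tau-\tau)^2\qquad\text{for all }\tau,\alpha,\beta,\sigma_A,\sigma_Y.$$

Informally, the rule works as follows. The factor $d_j$ is positive only when little of the exposure is explained by covariate directions other than the fitted outcome predictor. True associations tend to increase the explained variation, so that a small value is evidence about sampling error. Stein[8] used this kind of one-sided information to improve the estimator of a variance. Here it makes a small move in the direction of $\rho_j$ beneficial.

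A selection rule cannot make small moves at will. It can, however, wait for a covariate that happens to be almost unassociated with the exposure, and delete it if the resulting change has the desired sign. The danger is that this covariate is in truth strongly associated with the exposure. The second candidate protects against this: the proof bounds the errors made with either candidate by the sum of the gains made with both.

### 2.3 The number of covariates required

Rule (3) uses only three models. With fewer covariates, even access to all submodels does not help.

**Result 2.** *Assume (1) and $n-p\ge7$. Let $\hat J$ be a safe rule, possibly randomized, which may choose any of the $2^p$ submodels. Suppose that $p\le4$ and the rule is invariant, or that $p\le3$. Then the rule selects the full model with probability one.*

In this setting, an invariant selection rule can therefore improve uniformly on full adjustment **if and only if $p\ge5$**.

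A heuristic explains why the critical dimension is five, rather than the three familiar from shrinkage estimation. When the outcome coefficients are of size $r$, a useful correction is of size $1/r$ and earns about $r^{-2}$. A submodel offers so small a correction only with probability about $r^{-2}$. The available gain is thus about $r^{-4}$, and its total over a region of volume $r^p$ grows polynomially only when $p>4$. The proof treats the boundary case $p=4$ through a cubic version of the admissibility arguments of Blyth[9] and Brown[10].

## 3 The size of the gain

Rule (3) rarely deletes a covariate, and the gain that we prove for it is very small. We now show that much more can be gained when covariates are numerous and a vanishing loss is tolerated.

Fix any order of deletion in advance, and let $D_{(k)}$ be the change in estimate after deleting the first $k$ covariates. Choose $Q$ by Gram–Schmidt orthogonalization in the reverse order, so that $P_{\{1,\dots,k\}}$ projects onto the first $k$ coordinates. Put

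$$X=x\sqrt{m/W},\qquad Z=b\sqrt{m/V},\qquad S_\pm=\tfrac12|X\pm Z|^2-p.$$

With $\varphi(y)=\min\{1,(2-y)_+\}$, define

$$G=\varphi\big(n^{-3/4}|S_++S_-|\big)\,\varphi\big(n^{-1/5}\max_j\max(|X_j|,|Z_j|)\big)$$

and the target change in estimate

$$D^*=G\sqrt{V/W}\;\frac{\min(S_+,0)-\min(S_-,0)}{2(m+|X|^2)}.\tag{4}$$

The rule deletes the first $k$ covariates, where $k\in\{0,\dots,p\}$ minimizes $|D_{(k)}-D^*|$. To describe its performance, let $\gamma=Q'L\alpha/\sigma_A$ and $\mu=Q'L\beta/\sigma_Y$.

**Result 3.** *Assume (1) and $p/n\to\kappa\in(0,1)$, with any sequence of full-rank covariate matrices. Let $R_n$ be the mean squared error of this rule divided by that of the full model. Then*

$$\limsup_{n\to\infty}\ \sup_{\tau,\alpha,\beta,\sigma_A,\sigma_Y}R_n\le1.$$

*If $|\gamma|^2+|\mu|^2=O(\sqrt n)$ and $\max_j(|\gamma_j|+|\mu_j|)=o(n^{1/5})$, then $\limsup R_n<1$. If $\alpha=\beta=0$, then*

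$$R_n\to1-\kappa\left(\frac12+\frac1{2\pi}\right).$$

When $\alpha=\beta=0$, the corresponding ratio for the unadjusted estimator tends to $1-\kappa$. The rule thus recovers about two thirds of the cost of unnecessary adjustment, without knowing that adjustment was unnecessary.

## 4 Discussion

Confounder selection need not trade accuracy at some parameter values against accuracy at others. That trade-off is forced when the exposure is held fixed, but can disappear once its distribution is taken into account, even though that distribution does not involve $\tau$. This gives finite-sample support to the view of Vansteelandt et al.[1] that covariate–exposure associations should inform selection.

Several limitations remain. First, our results concern a continuous exposure and correctly specified normal linear models. We make no claim for binary exposures, nor about confidence intervals after selection. Second, rule (3) is a proof of possibility, and we have not optimized its constants. Third, the guarantee in Result 3 is only asymptotic, and we have not shown that an exactly safe selection rule can retain a non-vanishing gain as $n$ grows. Finally, the case of non-invariant rules with exactly four covariates is left open.

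## Appendix

### Canonical form

We take $\sigma_A=\sigma_Y=1$. This loses no generality in Results 1 and 3, whose rules are scale-free. In Result 2 it merely restricts the parameter values at which safety is used. Let $t=\hat\tau-\tau$ and $z=b+tx=Q'(Y-\tau A)$. Then $x$, $z$, $V$ and $(W,t)$ are independent, with

$$x\sim N(\gamma,I),\quad z\sim N(\mu,I),\quad V\sim\chi^2_{m-1},\quad W\sim\chi^2_m,\quad t\mid W\sim N(0,1/W).\tag{5}$$

The excess mean squared error of an estimator $\hat\tau+h$ is $E(h^2+2th)$. By (2), $|D_J|\le|b|/(2\sqrt W)$, which is square integrable.

Multiplying the densities in (5) and changing variables shows that $(\omega,T,t,b,V)$ has density

$$q(T,t,b,V)\,(1-|\omega|^2)^{(m-1)/2}e^{\nu'\omega},\qquad|\omega|<1,\tag{6}$$

where $\nu=\sqrt T\{\gamma-t(b-\mu)\}$ and

$$q\propto T^{(n-1)/2}V^{(m-3)/2}\exp\left[-\tfrac12\{T(1+t^2)+|b-\mu|^2+V\}\right].$$

Since $|\nu|\le\sqrt T|\gamma|+(Tt^2+|b-\mu|^2)/2$, we have

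$$\int qT^{-1}(1+V)^3e^{3|\nu|/4}\,dT\,dt\,db\,dV<\infty.\tag{7}$$

In this and the next two subsections, $c$ and $C$ denote positive constants that depend only on $n$, $p$ and $|u_1'u_2|$.

### Two integral inequalities

Fix $\nu\in\mathbb R^p$ and unit vectors $e_j\perp u_j$. For $v\in u_j^\perp$ write $s=e_j'v$ and $y=|v|^2-s^2$, so that $d_j=(1-4s^2-40y)_+$. The support $K_j$ of $d_j$ is an ellipsoid which lies in $\{|v|\le1/2\}$ and contains the ball of radius $40^{-1/2}$ in $u_j^\perp$. Define

$$M_j=\int d_j^4e^{\nu'v}\,dv,\qquad c_0=\tfrac14\{(1-|u_1'u_2|)/80\}^{1/2},$$

where integrals in $v$ are over $u_j^\perp$. We claim that, for $p\ge5$,

$$\int\left\{\left(|v|^2-\tfrac{11}3s^2\right)d_j^4+288s^2yd_j^3\right\}e^{\nu'v}\,dv\ge cM_j,\tag{8}$$

$$\int d_j^4e^{\nu'v+c_0|\nu|d_j}\,dv\le C(M_1+M_2).\tag{9}$$

Both proofs use *ball coordinates* $w\in\mathbb R^{p-1}$, obtained by mapping $K_j$ linearly onto the unit ball. The Jacobian depends only on $p$, and $d_j=1-|w|^2$ on the ball. After a rotation, $\nu'v=H_jw_1$, where $H_j=\max_{v\in K_j}\nu'v$.

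To prove (8), fix $s$ and put $v_\perp=v-se_j$, which ranges over $p-2$ dimensions. The divergence of $v_\perp d_j^4$ in $v_\perp$ is $(p-2)d_j^4-320yd_j^3$. Integration by parts gives

$$\int\{320yd_j^3-(p-2)d_j^4\}e^{\nu'v}\,dv_\perp=\int d_j^4(\nu'v_\perp)e^{\nu'v}\,dv_\perp\ge0,$$

where the sign follows by pairing $v_\perp$ with $-v_\perp$. For $p\ge5$,

$$1-\tfrac{11}3+\tfrac{288}{320}(p-2)\ge\tfrac1{30}.$$

The left side of (8) is therefore at least $\frac1{30}\int|v|^2d_j^4e^{\nu'v}dv$. Now $|v|^2\ge|w|^2/40$, and the average of $e^{H_jw_1}$ over a centred sphere is nondecreasing in its radius. Two nondecreasing functions of the radius have nonnegative covariance under the density proportional to $(1-|w|^2)^4$. This proves (8).

To prove (9), let $H=\max(H_1,H_2)$. Then

$$80H^2\ge\sum_{j=1}^2\{|\nu|^2-(u_j'\nu)^2\}\ge(1-|u_1'u_2|)|\nu|^2,$$

so that $c_0|\nu|\le H/4$. By symmetry in $w_1$, replacing $H_j$ with $H$ can only increase the integral in (9). Also, $w_1+(1-|w|^2)/4\le(1+w_1)/2$. Apart from the Jacobian, the integral is thus at most

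$$\int_{|w|\le1}(1-|w|^2)^4e^{H(1+w_1)/2}\,dw.$$

Substitute $\tilde w=\{w+(1,0,\dots,0)'\}/2$. Concavity gives $1-|\tilde w|^2\ge(1-|w|^2)/2$. Hence the left side of (9) is at most $2^{p+3}\max(M_1,M_2)$.

### Proof of Result 1

*Smoothing.* Let $\psi$ be smooth and nonincreasing on $[0,\infty)$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Fix $j$ and drop this subscript from $\xi,v,d,\Lambda,\rho,\epsilon$. Let $\iota$ be the indicator of $|\xi_j|<|\xi_{3-j}|$, and put

$$h_j=\sqrt{V/T}\,\eta,\qquad\eta=\frac{\xi B_j}{1-|v|^2}\;\iota\;1\{\xi B_j\rho>0\}\,\psi(\xi^2/\epsilon^2).$$

Then $h_1h_2=0$. By (2), $h_1+h_2\to D_{\hat J}$ in mean square as $\psi$ increases to the indicator of $[0,1)$. It suffices to bound $\sum_jE(h_j^2+2th_j)$ by a negative quantity that does not depend on $\psi$.

The definitions give

$$\epsilon\le C\delta\langle B_j\rangle^{-2/3}\langle B\rangle^{-4/3}d^2.\tag{10}$$

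We take $\delta$ small enough that $\epsilon\le\min(1/4,c_0d/2)$. In particular, $|\omega|\le3/4$ wherever $\eta\ne0$.

*Derivatives.* Let $\nabla$ denote the gradient in $B$, and let $r=|B-B_ju_j|$. Since $v'B=rs$ and $v'\nabla s=y/r$,

$$v'\nabla\rho=\Lambda\left\{\left(|v|^2-\frac{11r^2}{3\langle B\rangle^2}s^2\right)d^4+288s^2yd^3\right\}.\tag{11}$$

We also have

$$|v'\nabla\rho|\le C\Lambda d^3,\qquad|u_j'\nabla\rho|\le C\Lambda\langle B\rangle d^4.\tag{12}$$

The indicator $\iota$ does not involve $B$. Differentiating the leading factor $B_j$ of $\eta$ in the direction $\omega$ gives a bounded nonnegative term. Discarding it,

$$\omega'\nabla\eta\ge\delta^2|B_j|(1-|v|^2)^{(3-m)/2}\,\iota\,k(\xi)\,\omega'\nabla\rho,\tag{13}$$

where $k(\xi)=1\{\xi B_j\rho>0\}|\xi|^3\epsilon^{-4}|\psi'(\xi^2/\epsilon^2)|$. This kernel is supported in $[-\epsilon,\epsilon]$. Whenever $B_j\rho\ne0$, its integral is $c_\psi=\frac12\int_0^\infty\psi\in[1/4,1/2]$.

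*The risk identity.* We use Stein's identity[11]: if $t\sim N(0,1/W)$ and $f$ is locally absolutely continuous with $E|f'(t)|<\infty$, then $E\{tf(t)\}=E\{f'(t)\}/W$.

For almost every $(x,z,W,V)$, the line $b=z-tx$ avoids $r=0$, and $h_j$ is locally Lipschitz along it. Indeed, $\psi(\xi^2/\epsilon^2)$ vanishes near the zeros of $\rho$, and the factor $B_j$ removes the jump at $B_j=0$. The derivative is integrable by (7), (10), (12) and the bound on $\int k$. Hence

$$E(h_j^2+2th_j)=E\left[\frac1T\left\{V\eta^2-\frac{2\,\omega'\nabla\eta}{1-|\omega|^2}\right\}\right].\tag{14}$$

We evaluate this using (6), first integrating over $\omega=v+\xi u_j$ with $(T,t,b,V)$ fixed.

*The quadratic term.* By (9) and (10),

$$\int\eta^2(1-|\omega|^2)^{(m-1)/2}e^{\nu'\omega}d\omega\le C\int B_j^2\epsilon^3e^{\nu'v+\epsilon|\nu|}dv\le C\delta^3\langle B\rangle^{-4}(M_1+M_2).\tag{15}$$

*The linear term.* By (13), the integral of $(\omega'\nabla\eta)(1-|\omega|^2)^{(m-3)/2}e^{\nu'\omega}$ is at least $\delta^2|B_j|\Gamma$, where

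$$\Gamma=\iint\iota\,k(\xi)\left(1-\frac{\xi^2}{1-|v|^2}\right)^{(m-3)/2}(\omega'\nabla\rho)\,e^{\nu'\omega}\,d\xi\,dv.$$

We show that

$$\left|\Gamma-c_\psi\int(v'\nabla\rho)e^{\nu'v}dv\right|\le C\delta\Lambda\langle B\rangle^{-1/3}(M_1+M_2).\tag{16}$$

For $|\xi|\le\epsilon$, the factor raised to the power $(m-3)/2$ differs from 1 by at most $C\epsilon^2$. Further,

$$|\omega'\nabla\rho-v'\nabla\rho|\le C\epsilon\Lambda\langle B\rangle d^4,$$

$$|e^{\nu'\omega}-e^{\nu'v}|\le\epsilon|\nu|e^{\nu'v+\epsilon|\nu|}\le C(\epsilon/d)e^{\nu'v+c_0|\nu|d}.$$

By (10) and (12), these three replacements change the integrand by at most $C\delta\Lambda\langle B\rangle^{-1/3}k(\xi)d^4e^{\nu'v+c_0|\nu|d}$. By (9), the integral of this is within the bound in (16).

It remains to remove $\iota$. If $\iota=0$ and $|\xi|\le\epsilon$, then $|u_{3-j}'v|\le2\epsilon$. The error is therefore at most

$$C\Lambda\int d^3\,1\{|u_{3-j}'v|\le2\epsilon\}\,e^{\nu'v}dv.$$

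Rotate the ball coordinates so that $u_{3-j}'v=\ell a$, where $a$ is one coordinate and $\ell\ge c$. Fix the other coordinates, and let $v^0,d^0$ be the values of $v,d$ at $a=0$. Then $d=(d^0-a^2)_+$, and the indicator forces $|a|\le C\delta\langle B\rangle^{-4/3}(d^0)^2$. For small $\delta$, the integral over $a$ is thus at most

$$C\delta\langle B\rangle^{-4/3}(d^0)^5e^{\nu'v^0+c_0|\nu|d^0/2}\le C\delta\langle B\rangle^{-4/3}\int_{|a|\le d^0/2}d^4e^{\nu'v+c_0|\nu|d}\,da.$$

The last step uses $d\ge d^0/2$ on this interval and Jensen's inequality. Integrating over the other coordinates and applying (9) proves (16).

By (8) and (11), $\int(v'\nabla\rho)e^{\nu'v}dv\ge c\Lambda M_j$. Moreover,

$$\frac{|B_j|}{\langle B_j\rangle}\langle B\rangle^{-4}\le|B_j|\Lambda\le\langle B\rangle^{-11/3}.$$

Combining these facts with (14)–(16), and integrating over $(T,t,b,V)$,

$$E(h_j^2+2th_j)\le\int\frac{q}{T\langle B\rangle^4}\left\{-c\delta^2\frac{|B_j|}{\langle B_j\rangle}M_j+C\delta^3(1+V)(M_1+M_2)\right\}.\tag{17}$$

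*Averaging.* Put $I_j=\int qT^{-1}\langle b\rangle^{-4}M_j$. This is positive, and finite by (7). Neither $M_1$ nor $M_2$ depends on $V$, and $\langle B\rangle^{-4}\le(1+V)^2\langle b\rangle^{-4}$. The second term in (17) thus contributes at most $C\delta^3(I_1+I_2)$.

In the first term, restrict to $1\le V\le2$, where

$$|B_j|\langle B_j\rangle^{-1}\langle B\rangle^{-4}\ge c\min(1,|u_j'b|)\langle b\rangle^{-4}.$$

The quantity $M_j$ does not depend on $u_j'b$, because it involves only $e_j$ and the projection of $\nu$ on $u_j^\perp$. Under the measure $q$, the variable $\zeta=u_j'(b-\mu)$ is standard normal and independent of the remaining variables. With $\bar b=b-\zeta u_j$,

$$(1+|\zeta|)^{-1}\le\langle b\rangle/\langle\bar b\rangle\le1+|\zeta|.$$

The event $\{|u_j'b|\ge1,\ |\zeta|\le2\}$ has probability bounded below uniformly in $\mu$. Consequently,

$$E_\zeta\{\min(1,|u_j'b|)\langle b\rangle^{-4}\}\ge c\langle\bar b\rangle^{-4}\ge c'E_\zeta\langle b\rangle^{-4}.$$

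The first term in (17) therefore contributes at most $-c\delta^2I_j$. Summing over $j$ and letting $\psi$ increase to the indicator of $[0,1)$ yields

$$E(\hat\tau_{\hat J}-\tau)^2-E(\hat\tau-\tau)^2\le-(c\delta^2-C\delta^3)(I_1+I_2).$$

The constants do not depend on the parameters, so the right side is negative everywhere once $\delta$ is small enough. ∎

### Proof of Result 2

Set $\gamma=0$. For an invariant rule, set $\tau=0$, $\theta=\mu$ and $\hat\theta=b$. Otherwise let $\theta=(\tau,\mu)$ and $\hat\theta=(\hat\tau,b)$. In both cases $\theta$ has dimension $N\le4$. Here $C$ depends only on $n$ and $p$.

The correction $h=D_{\hat J}$ is a function of $A$, $\hat\theta$, the outcome residuals and any external randomization. Given $A$, the last two are independent of $(t,\hat\theta)$ and their law is free of $\theta$. Let $f_\theta$ be the conditional normal density of $\hat\theta$. By (5),

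$$E(t\mid A,\hat\theta)=\operatorname{Cov}(\hat\theta,t\mid A)'\,\nabla_\theta\log f_\theta(\hat\theta),\qquad|\operatorname{Cov}(\hat\theta,t\mid A)|\le U:=\langle x\rangle/W.$$

Let $g:\mathbb R^N\to[0,1]$ be Lipschitz with compact support. Multiply the safety inequality $E_\theta(h^2+2th)\le0$ by $g^3$ and integrate by parts in $\theta$. With $y=U|\nabla g|$, this gives

$$\tfrac12\int g^3E_\theta h^2\,d\theta\le\int E_\theta\left(6g^2y|h|-\tfrac12g^3h^2\right)d\theta.$$

The expression in parentheses vanishes when $h=0$. Maximizing over $|h|$ bounds it by $18y^2$, and maximizing over $g\ge0$ bounds it by $128y^3/|h|$. Since a nonzero $h$ equals one of the $D_J$,

$$\int g^3E_\theta h^2\,d\theta\le C\sum_{J\ne\emptyset}\int E_\theta\frac{y^3}{y+|D_J|}\,d\theta.\tag{18}$$

Fix $J\ne\emptyset$ and a unit vector $u$ in the range of $P_J$, and put $\zeta=u'x\sim N(0,1)$. Condition on $(A,\hat\theta-\theta)$, whose law is free of $\theta$. By (2), $D_J$ is then affine in $\theta$, with gradient of length at least $|\zeta|/T$. Integrating first along this gradient and using $UT\ge1$, we obtain for all $a,r>0$

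$$\int_{|\theta|\le r}\frac{(aU)^3}{aU+|D_J|}\,d\theta\le Cr^{N-1}a^3U^3T\,\frac{\log(1+r|\zeta|/a)}{|\zeta|}.$$

Because $m\ge7$, $E(W^{-3})$ is finite and $E(U^3T\mid\zeta)\le C\langle\zeta\rangle^5$. The expectation of the last display is therefore at most

$$Cr^{N-1}a^3\log^2(e+r/a).\tag{19}$$

Now let $H=\sum_{k=1}^K1/k$. Take $g=1$ on the unit ball and $g=0$ outside the ball of radius $2^K$. On the shell $2^{k-1}<|\theta|\le2^k$, let $g$ decrease linearly in $|\theta|$ by the amount $1/(kH)$. Apply (19) to this shell with $r=2^k$ and $a=2^{1-k}/(kH)$. Then (18) gives

$$\int_{|\theta|\le1}E_\theta h^2\,d\theta\le C\sum_{k=1}^K2^{k(N-4)}\frac{(1+\log H)^2}{kH^3}\le C\,\frac{(1+\log H)^2}{H^2}.$$

Letting $K\to\infty$ shows that $h=0$ almost surely at some parameter value. All distributions in (1) have the same null sets, so this holds at every parameter value. Finally, $D_J\ne0$ almost surely for each $J\ne\emptyset$, and hence $\hat J=\emptyset$ almost surely. ∎

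### Proof of Result 3

*Reduction to the target.* We have $D_{(k)}=\sqrt{V/W}\,a_k$, where

$$a_k=\frac{\sum_{j\le k}X_jZ_j}{m+\sum_{j\le k}X_j^2},\qquad a_k-a_{k-1}=\frac{X_kZ_k-a_{k-1}X_k^2}{m+\sum_{j\le k}X_j^2}.$$

Since $S_+-S_-=2X'Z$, the target $D^*$ lies between $D_{(0)}=0$ and $D_{(p)}$. If $G=0$, it is attained exactly. If $G>0$, then $|X|^2+|Z|^2=O(n)$ and all coordinates are at most $2n^{1/5}$ in absolute value. The $a_k$ are then bounded and their increments are $O(n^{-3/5})$. The selected estimator thus differs from $\hat\tau+D^*$ by $O(n^{-3/5})$ in $L^2$, uniformly in the parameters. As $nE(t^2)=n/(m-2)\to1/(1-\kappa)$, it suffices to study $nE(t+D^*)^2$.

*Uniform integrability.* Given $(t,W,V)$, the vector $(X\pm Z)/\sqrt2$ is normal with covariance $s_\pm^2I$, where

$$2s_\pm^2=\left(\sqrt{m/W}\mp t\sqrt{m/V}\right)^2+m/V.$$

Hence $S_\pm+p$ is stochastically at least $s_\pm^2\chi^2_p$. Chi-squared moment bounds give $s_\pm^2-1=O(n^{-1/2})$ in every fixed $L^k$ norm. It follows that $\min(S_\pm,0)=O(\sqrt n)$ in $L^4$, and that $\sqrt n(t+D^*)$ is bounded in $L^3$, uniformly in the parameters. We may therefore compute limiting risks from limits in distribution, along subsequences of an arbitrary parameter sequence.

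*Limits.* Let $\lambda=|\gamma|^2+|\mu|^2$. The $p\times2$ matrix $(X,Z)$ equals $(x,z)$ times a matrix $I+O_P(n^{-1/2})$. Hence

$$S_++S_-=\lambda\{1+o_P(1)\}+O_P(\sqrt n).$$

If $\lambda/n^{3/4}\to\infty$, then $G=0$ with probability tending to one, and $R_n\to1$.

Otherwise we may assume $\lambda=O(n^{3/4})$. Then $\max_j(|X_j-\gamma_j|+|Z_j-\mu_j|)=O_P(\sqrt{\log n})$. Along a further subsequence, $G$ converges in probability to a constant $g\in[0,1]$, and $|\gamma\pm\mu|^2/(2\sqrt n)\to\theta_\pm\in[0,\infty]$. Expanding the definition of $S_\pm$ gives

$$S_\pm=\tfrac12|x\pm z|^2-p+\frac p2\left(\frac mW+\frac mV-2\right)\mp pt+o_P(\sqrt n).$$

The variables $|x\pm z|^2/2$ are independent noncentral chi-squared variables with noncentralities $o(n)$. By (5) and the central limit theorem, jointly in distribution,

$$\sqrt n\,t\to\zeta_1,\qquad\frac{S_\pm-|\gamma\pm\mu|^2/2}{\sqrt n}\to N_\pm=\zeta_\pm+\zeta_0\mp\kappa\zeta_1.$$

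Here $\zeta_+,\zeta_-,\zeta_0,\zeta_1$ are independent centred normal variables with variances $2\kappa$, $2\kappa$, $\kappa^2/(1-\kappa)$ and $1/(1-\kappa)$. Computing covariances shows that $N_+$, $N_-$ and $N_0=\zeta_1+(N_+-N_-)/2$ are independent. The first two have variance $\varsigma^2=2\kappa/(1-\kappa)$, and $N_0$ has variance 1.

If $g=1$, then by (4),

$$\sqrt n(t+D^*)\to N_0-\tfrac12(F_+-F_-),\qquad F_\pm=\max(N_\pm,-\theta_\pm).$$

This is the classical problem of estimating a difference of two nonnegative normal means[12]. We have $EF_\pm\ge0$ and $EF_\pm^2\le\varsigma^2$, so the limiting risk is

$$1+\tfrac14\left(EF_+^2+EF_-^2-2EF_+EF_-\right)\le1+\frac{\varsigma^2}2=\frac1{1-\kappa}.$$

For $g<1$, the limit is a convex combination of this one and $\zeta_1$, and obeys the same bound. This proves the uniform statement.

Under the conditions of the second statement, $g=1$ and $\theta_\pm<\infty$, so that $EF_\pm^2<\varsigma^2$ and the inequality is strict. If $\alpha=\beta=0$, then $\theta_\pm=0$ and $\operatorname{Var}(F_\pm)=\varsigma^2\{1/2-1/(2\pi)\}$. Therefore

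$$R_n\to(1-\kappa)\left\{1+\frac{\varsigma^2}2\left(\frac12-\frac1{2\pi}\right)\right\}=1-\kappa\left(\frac12+\frac1{2\pi}\right).\qquad∎$$
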